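# What Policy Contrastive Imitation Learning Minimizes: Exact Total Variation Bounds and a One-Sided Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Contrastive Imitation Learning (PCIL) trains a unit-norm encoder with the InfoNCE loss and rewards the agent by cosine similarity. Its main theorem states that a linearization of this loss defines a divergence between $0.25$ and $2$ times the total variation (TV) divergence. We replace this estimate by the exact lower bound, for every expert distribution and every value of TV. For diffuse experts the bound is an explicit curve that exceeds the old one by a factor of up to eight. The formula also shows that the old bound is false for some experts with a heavy atom. We then remove the linearization. If every expert atom has mass below one half, the actual InfoNCE objective is equivalent to a one-sided chi-square divergence, uniformly in the number of negatives. Its worst-case dependence on small TV is quadratic, and we determine it up to universal constants at every temperature.

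## 1 Introduction

Adversarial imitation learning (AIL) trains an agent against a learned reward until its visitation distribution matches the expert's. Which errors are corrected depends on the divergence that the reward learner induces. For GAIL this is the Jensen–Shannon divergence (Ho & Ermon, 2016). Huang et al. (2023) introduced PCIL, which uses a contrastive encoder in place of the binary discriminator. Their Theorem 1 reads
$$0.25\,D_{TV}\le D_{cont}\le 2\,D_{TV},\tag{1}$$
where $D_{cont}$ comes from a Taylor approximation of the loss with one negative sample. Gui et al. (2026) obtain the same constants for a factorized method with encoders in the unit ball, also after a Taylor approximation.

These results leave open how tight (1) is, and whether it says anything about the loss that is trained. For unit-norm encoders, (1) also needs a hypothesis. Consider one state, two actions, and an expert that chooses uniformly. Whatever the two embeddings $\Phi_1,\Phi_2$ are, both actions receive the reward $(1+\Phi_1\cdot\Phi_2)/2$. Hence $D_{cont}=0$ for every policy.

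We make three contributions. (1) We compute the best lower bound on $D_{cont}$ in terms of TV for each expert distribution. This corrects and sharpens the bound of Huang et al., and sharpens that of Gui et al. (2) We prove a two-sided equivalence for the InfoNCE loss itself, with any number of negatives and any temperature. (3) We derive the optimal TV bound for that loss up to universal constants, and from it a guarantee for policies trained on the cosine reward.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X$ be a standard Borel space of state-action pairs. We write $P=\rho^E$ and $Q=\rho^\pi$ for the visitation distributions of the expert and the agent. Every pair $(P,Q)$ arises in some one-state decision process, so we allow arbitrary probability measures. Set
$$\delta=D_{TV}(P\|Q),\qquad m=\max_x P(\{x\}),\qquad \eta=(1-2m)_+ .$$
An *excess set* of $Q$ is a measurable set $T$ such that $Q\ge P$ on $T$ and $Q\le P$ on $T^c$, as measures. One exists by the Hahn decomposition, and it satisfies $P(T)\le1-\delta$.

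Unless we say otherwise, an encoder is a measurable map $\Phi$ from $\mathcal X$ to the unit sphere of $\mathbb R^d$, with $d\ge3$. The standard basis is $e_1,\dots,e_d$.

### 2.2 Policy Contrastive Imitation Learning

The PCIL reward is $r_\Phi(x)=\mu\cdot\Phi(x)$, where $\mu=\mathbb E_P\Phi$. The reward gap and the linearized divergence are
$$G(\Phi)=\mathbb E_Pr_\Phi-\mathbb E_Qr_\Phi,\qquad D_{cont}(P\|Q)=\sup_\Phi G(\Phi).$$
Since $|r_\Phi|\le1$, we always have $D_{cont}\le2\delta$.

For the training loss, draw independently an anchor $x\sim P$, a positive $x_0\sim P$, and negatives $x_1,\dots,x_n\sim Q$, with $n\ge1$. Let $\beta>0$ be the inverse temperature and put $f_i=\beta\,\Phi(x)\cdot\Phi(x_i)$. Define
$$\mathcal L(\Phi)=\mathbb E\Big[-f_0+\log\sum_{i=0}^ne^{f_i}\Big],\qquad D_{NCE}(P\|Q)=\log(n+1)-\inf_\Phi\mathcal L(\Phi).$$
A constant encoder has loss $\log(n+1)$, so $D_{NCE}\ge0$.

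## 3 The Divergences Induced by PCIL

### 3.1 Overview

The reward direction $\mu$ is the mean of the expert's own embeddings. To prescribe a reward, an encoder must therefore make the components orthogonal to $\mu$ cancel, and a heavy atom can prevent this. Section 3.2 computes the resulting loss exactly. Section 3.3 treats InfoNCE, which also penalizes the variance of the similarities. Section 3.4 draws the consequences for imitation.

### 3.2 The Linearized Objective

For $0\le l\le k$ with $k+l<1$, put
$$t=k+l,\qquad p=1-t,\qquad a=1-2k,\qquad b=1-2l.$$
When $a>0$, also put $X=\sqrt{2k/a}$ and $Y=\sqrt{2l/b}$. Define $\Gamma(k,l)$ by the first case that applies:
$$\Gamma(k,l)=\begin{cases}\dfrac{l^2}{2(l-a)}&\text{if } a(1+3b)\le b(1-b),&\text{(Case 1)}\\[2mm] 2(1-2t)&\text{if } 1-XY\ge(X+Y)\sqrt{XY},&\text{(Case 2)}\\[1mm] \dfrac1{p(X+Y)^2}&\text{otherwise.}&\text{(Case 3)}\end{cases}$$
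Case 1 includes all $a\le0$, and its value is read as $0$ when $l=0$. On the diagonal,
$$\gamma(t):=\Gamma(t/2,t/2)=\begin{cases}2(1-2t),&t\le1/4,\\ 1/(4t),&t\ge1/4.\end{cases}$$
For a nonempty measurable set $T$, let
$$k_T=\max\Big\{\tfrac12P(T),\ \max_{z\in T}P(\{z\})\Big\},\qquad l_T=P(T)-k_T .$$

**Theorem 1** (Exact comparison with TV). *Fix any $P$, a nonempty measurable $T$, and $0<\delta\le1-P(T)$. Among all $Q$ with $D_{TV}(P\|Q)=\delta$ and excess set $T$, the minimum of $D_{cont}(P\|Q)$ is $\delta\,\Gamma(k_T,l_T)$. Consequently,*
$$\inf_{Q:\,D_{TV}(P\|Q)=\delta}D_{cont}(P\|Q)=\delta\inf_{T\ne\emptyset:\,P(T)\le1-\delta}\Gamma(k_T,l_T).$$
*For encoders with values in the unit ball, the same holds with $\gamma(P(T))$ in place of $\Gamma(k_T,l_T)$.*

**Corollary 1** (Explicit bounds).

*(a) Suppose that $m\le1/8$, or that $P$ is arbitrary and encoders take values in the ball. Then*
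$$\phi(\delta)\le D_{cont}\le2\delta,\qquad\text{where}\quad\phi(\delta)=\begin{cases}\dfrac{\delta}{4(1-\delta)},&\delta\le3/4,\\[2mm]2\delta(2\delta-1),&\delta\ge3/4.\end{cases}$$
*For every atomless $P$, each pair $(\delta,D_{cont})$ in this region is attained.*

*(b) The bound $D_{cont}\ge\delta/4$ holds whenever $m\le0.426$. For every $m<1$ above $(2+\sqrt2)/8=0.4267\ldots$, it fails for some pair whose largest expert atom has mass $m$.*

*(c) We always have $D_{cont}\ge\min\{1/4,\eta\}\,\delta$. If $1/2\le m<1$, then for every $\delta\le1-m$ some $Q$ at distance $\delta$ has $D_{cont}=0$.*

The ratio of $\phi(\delta)$ to the old bound $\delta/4$ increases from $1$ to $8$ as $\delta$ goes from $0$ to $1$.

### 3.3 The InfoNCE Objective

Let $\omega=(1-dP/dQ)_+$, computed from densities with respect to $P+Q$ and set to zero where the density of $Q$ vanishes. This is the fraction of the agent's visits to a point that are in excess of the expert's, and $\mathbb E_Q\omega=\delta$. For $y\ge0$, let $h_\beta$ be the Huber function
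$$h_\beta(y)=\max_{0\le s\le\beta}\big(sy-\tfrac12s^2\big)=\begin{cases}y^2/2,&y\le\beta,\\ \beta y-\beta^2/2,&y\ge\beta.\end{cases}$$
Define
$$H_\beta(P\|Q)=\mathbb E_Q\,h_\beta(\omega).$$
This is an $f$-divergence. For $\beta\ge1$, which includes the temperature $0.07$ used by Huang et al., it equals $\frac12\mathbb E_Q(1-dP/dQ)_+^2$.

**Theorem 2** (Equivalence to a one-sided divergence). *For all $P,Q,n,\beta$ and $d\ge3$,*
$$\frac{\eta^2}{136}\,H_\beta(P\|Q)\ \le\ D_{NCE}(P\|Q)\ \le\ 4(d+3)(1+\beta)\,H_\beta(P\|Q).$$

Section 4 shows that each of the factors $\eta^2$, $d$ and $1+\beta$ is needed.

### 3.4 Consequences for Imitation

**Theorem 3** (Optimal TV bound for InfoNCE). *For all $P,Q,n,\beta$ and $d\ge3$,*
$$\tfrac1{136}\,h_\beta(\eta\delta)\le D_{NCE}\le\beta D_{cont}\le2\beta\delta .$$
*For every $m<1/2$ and $\delta\le1/11$, some pair with these parameters satisfies $D_{NCE}\le86\,h_\beta(\eta\delta)$ for all $n,\beta,d$.*

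Thus a linear lower bound such as (1) cannot hold for the actual loss. The quadratic bound still suffices for imitation.

**Corollary 2** (Distribution matching). *Let $m<1/2$. For $j=1,\dots,N$, let $\Phi_j$ minimize the InfoNCE loss against $\rho^{\pi_j}$ up to an error $\varepsilon$. Suppose that the policies have regret at most $\mathrm{Reg}\ge0$ against the expert:*
$$\sum_{j=1}^N\big(\mathbb E_{\rho^E}r_{\Phi_j}-\mathbb E_{\rho^{\pi_j}}r_{\Phi_j}\big)\le \mathrm{Reg}.$$
*Then, with $\zeta=136(\varepsilon+\beta\,\mathrm{Reg}/N)$,*
$$\frac1N\sum_{j=1}^ND_{TV}(\rho^E\|\rho^{\pi_j})\le\frac{\sqrt{2\zeta}+\zeta/\beta}{1-2m}.$$

A small change to the algorithm removes all conditions on atoms. Append three independent fair bits to each encoder input. This leaves $\delta$ and $H_\beta$ unchanged and forces $m\le1/8$, so the bounds above become nontrivial for every expert.

All proofs are in Appendix A.

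## 4 Examples

**Leaving the expert's support.** Let $Q=(1-\delta)P+\delta Q'$ with $Q'$ singular to $P$. Then $H_\beta=\delta\,h_\beta(1)$. For fixed $\beta$, $d$ and $m<1/2$, Theorem 2 gives $D_{NCE}=\Theta(\delta)$.

At $\delta=1$, mapping the two supports to antipodal points gives
$$D_{NCE}\ge\log\frac{n+1}{1+ne^{-2\beta}}\longrightarrow2\beta\qquad(n\to\infty).$$
Since $H_\beta\le1/2$, the factor $1+\beta$ is needed.

**Dropping an expert behavior.** Let $P$ be atomless, $P(S)=\delta$, and $Q=P(\cdot\mid S^c)$. Then $H_\beta=h_\beta(\delta)$, so $D_{NCE}=\Theta(\delta^2)$ for fixed $\beta$ and $d$. The PCIL loss therefore reacts much less to omitting a rare expert behavior than to adding an equally rare foreign one. TV and the Jensen–Shannon divergence are of order $\delta$ in both examples.

Appendix A.6 shows that here $D_{NCE}\ge(d-1)H_\beta/256$ for small $\delta$, so the factor $d$ is needed.

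**Overusing a heavy atom.** For $\delta\le\min\{\beta,1/11\}$, Jensen's inequality gives $H_\beta\ge\delta^2/2$. The pairs in Theorem 3 then satisfy $D_{NCE}\le43\eta^2\delta^2\le86\eta^2H_\beta$, so the factor $\eta^2$ is needed.

## 5 Related Work

### 5.1 Imitation Learning

The reward-gap formulation comes from apprenticeship learning (Abbeel & Ng, 2004). Its analysis through regret, which Corollary 2 follows, goes back to Syed & Schapire (2007).

The closest work is Huang et al. (2023). We borrow their idea of prescribing the coordinate $g$ of $\Phi$ along $\mu$ on the two parts of a Hahn decomposition. Their proof treats every $g:\mathcal X\to[-1,1]$ as available. In fact one needs $\mathbb E_Pg\ge0$, and the other coordinates must have mean zero. The second requirement causes the counterexamples.

Gui et al. (2026) use the unit ball, where that requirement is harmless. Their discrepancy is a sum of two linearized divergences, and Corollary 1(a) strictly improves their lower bound on each term whenever its TV is positive.

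### 5.2 Contrastive Objectives as Divergences

InfoNCE is due to van den Oord et al. (2018). Ryu et al. (2025) show that, with an unrestricted critic, its optimal value is a multi-way Jensen–Shannon divergence. The critic in PCIL is restricted to inner products of one shared unit-norm encoder, and Theorem 2 shows that this changes the order of the divergence.

Our proofs use several standard tools: the tangent bound on the logarithm from variational estimation (Poole et al., 2019), Jensen's inequality for contrastive losses (Arora et al., 2019), and the trace inequality behind the bound of Welch (1974). Corollary 1(a) is a joint-range result in the sense of Harremoës & Vajda (2011), who treat pairs of $f$-divergences.

## 6 Conclusion

We determined the exact lower bound on the linearized PCIL objective in terms of TV, and identified the divergence induced by the actual loss. Like (1), the results concern population objectives and unrestricted encoders. The numerical constants in Theorems 2 and 3 are not optimized. We showed that the factors $d$ and $1+\beta$ are needed separately, and we leave open whether their product is.

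## A Proofs

### A.1 Two Lemmas

The first lemma is the classical condition for closing a polygon.

**Lemma 1.** *Let $\nu$ be a finite measure on $\mathcal X$ in which no point carries more than half of the mass. There is a measurable map $\xi$ into the unit circle of $\mathrm{span}(e_2,e_3)$ with $\int\xi\,d\nu=0$.*

*Proof.* We may assume $\nu\neq0$. Identify $\mathcal X$ with a Borel subset of $\mathbb R$ and let $z$ be a median of $\nu$. Each of $\{x<z\}$, $\{z\}$, $\{x>z\}$ has at most half of the mass. The three masses are therefore the side lengths of a possibly degenerate triangle. On each set, let $\xi$ be the direction of the corresponding side as one goes around the triangle. ∎

Write $I(\Phi)=\log(n+1)-\mathcal L(\Phi)$, so that $D_{NCE}=\sup_\Phi I(\Phi)$.

**Lemma 2.** *Every encoder satisfies*
$$I\le\frac{n}{n+1}\beta G-\binom{n+1}2^{-1}\sum_{i<j}\mathbb E\log\cosh\frac{f_i-f_j}2.\tag{2}$$
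*If $c$ is a constant with all $f_i\le c$, then*
$$I\ge\frac n{n+1}\beta G-\frac12\max_i\mathbb E(f_i-c)^2.\tag{3}$$
*If only $f_i\le c+1$, then (3) holds with $1$ in place of $\frac12$.*

*Proof.* Let $\bar f$ be the average of the $f_i$. Then $\mathbb E[f_0-\bar f]=\frac n{n+1}\beta G$.

The average of the $e^{f_i}$ equals the average over pairs of $e^{(f_i+f_j)/2}\cosh\frac{f_i-f_j}2$. Concavity of the logarithm gives (2).

For (3), apply $\log y\le y-1$ to the average of the $e^{f_i-c}$. Then use $e^s\le1+s+s^2/2$ for $s\le0$, or $e^s\le1+s+s^2$ for $s\le1$. ∎

### A.2 Proof of Theorem 1

Write $k=k_T$, $l=l_T$ and $S=T^c$, so that $P(T)=t$ and $P(S)=p$.

**Step 1.** We first say what has to be constructed. Every admissible $Q$ satisfies $P-Q=\delta(\nu_+-\nu_-)$, with probability measures $\nu_+$ on $S$ and $\nu_-$ on $T$. For the lower bound it suffices to find an encoder with
$$r_\Phi(x)-r_\Phi(x')\ge\Gamma\qquad\text{for all }x\in S,\ x'\in T.\tag{4}$$

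For the upper bound, we choose a probability measure $\nu$ on $T$ and set
$$Q=P-\delta P(\cdot\mid S)+\delta\nu.$$
This $Q$ is admissible because $\delta\le p$. With $u=\mathbb E_P[\Phi\mid S]$, we must show that every encoder has
$$F:=G/\delta=\mu\cdot(u-\mathbb E_\nu\Phi)\le\Gamma.\tag{5}$$

**Step 2.** Suppose that $k=l$. Lemma 1 applies to $P$ restricted to $T$. Take $\Phi=e_1$ on $S$ and $\Phi=ye_1+\sqrt{1-y^2}\,\xi$ on $T$. The difference in (4) is $(p+ty)(1-y)$. It equals $\gamma(t)$ if we choose $y=-1$ for $t\le1/4$, and $y=1-1/(2t)$ otherwise.

If $t=0$, then (5) holds for any $\nu$ because $\Gamma=2$. Otherwise take $\nu=P(\cdot\mid T)$ and $w=\mathbb E_\nu\Phi$. Since $u-w=(u-\mu)/t$,
$$F\le\frac{|\mu|-|\mu|^2}{t}\le\frac1{4t}.$$
Expanding $F=(pu+tw)\cdot(u-w)$ also gives $F\le p+|p-t||w|-t|w|^2$. For $t\le1/4$ this is increasing in $|w|\in[0,1]$, so $F\le2(1-2t)$.

For encoders in the ball and any $T$, use $\Phi=ye_1$ on $T$. The upper bound used only $|u|,|w|\le1$, so this proves the last sentence of the theorem.

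**Step 3.** From now on $k>l$. Then $T$ contains a point $z$ of mass $k$, and $W=T\setminus\{z\}$ has mass $l$. Write $v=\Phi(z)$.

If $l=0$, then $\Gamma=2(p-k)_+$. Either a constant encoder, or the antipodal encoder ($e_1$ on $S$ and $-e_1$ on $T$), gives (4). With $\nu$ the point mass at $z$,
$$F=(pu+kv)\cdot(u-v)\le p-k+|p-k|=\Gamma.$$

Now let $l>0$ and $w=\mathbb E_P[\Phi\mid W]$. For (4) we use encoders that are constant on each of $S$, $\{z\}$, $W$. For (5), $\nu$ puts mass $\theta$ on $z$ and spreads mass $\theta'=1-\theta$ according to $P(\cdot\mid W)$. Thus
$$F=(pu+kv+lw)\cdot(u-\theta v-\theta'w),\qquad |v|=1,\quad|u|,|w|\le1.$$
When $a>0$ we use the following identities, which come directly from the definitions:
$$a=\frac1{1+X^2},\qquad b=\frac1{1+Y^2},\qquad 2p=a+b=ab(2+X^2+Y^2),$$
$$1-2t=ab(1-X^2Y^2),\qquad aX+bY=ab(X+Y)(1+XY).$$
Put $\sigma=XY-1$. Substituting $X^2Y^2=(1-a)(1-b)/(ab)$ shows that, for $a>0$,
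$$\text{Case 1 holds}\iff b\sigma\ge1\iff Y(X-Y)\ge2.\tag{6}$$

**Case 1.** Here $a\le(1-b)/4=l/2$. So $k-p=l-a\ge l/2$, and $s=l/(l-a)$ lies in $(0,2]$.

Choose unit vectors with $|u-v|=s$ and $w=(u-v)/s$. Then $u\cdot w=s/2=-v\cdot w$, and
$$\mu\cdot(u-v)=ls-\tfrac12(l-a)s^2=\Gamma,\qquad \mu\cdot(v-w)=(1+s/2)(b-ps).$$
The second quantity is nonnegative, because $4[b(l-a)-pl]=b(1-b)-a(1+3b)\ge0$. This gives (4).

For (5), take $\theta=1$. Then
$$F=\frac{p-k}2|u-v|^2+\frac{p+k}2(|u|^2-1)+l\,w\cdot(u-v)\le l|u-v|-\frac{l-a}2|u-v|^2\le\Gamma.$$

**Case 2.** The antipodal encoder gives (4). For (5), put $\epsilon=1-2t>0$ and
$$\lambda=\frac{aX}{aX+bY},\qquad\lambda'=1-\lambda,\qquad\theta=\frac{k+\epsilon\lambda}p,\qquad\theta'=\frac{l+\epsilon\lambda'}p.$$
The weights $\theta,\theta'$ are nonnegative and sum to one. With $\bar v=\lambda v+\lambda'w$,
$$F=p|u|^2-\epsilon\,u\cdot\bar v-(kv+lw)\cdot(\theta v+\theta'w).$$
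Use $|u|\le1$ and $-u\cdot\bar v\le(1+|\bar v|^2)/2$, and expand:
$$F\le2\epsilon-(\epsilon\lambda\lambda'-k\theta'-l\theta)(1-v\cdot w)-\big(\tfrac12\epsilon\lambda'^2-l\theta'\big)(1-|w|^2).$$
As $\Gamma=2\epsilon$, it remains to show that the two coefficients in parentheses are nonnegative. The condition of Case 2 gives
$$2p\epsilon-(aX+bY)^2=2a^2b^2(1+XY)\big[(1-XY)^2-XY(X+Y)^2\big]\ge0.\tag{7}$$
For the first coefficient, (7) yields
$$p(k\theta'+l\theta)=ka\lambda'+lb\lambda=\tfrac12\lambda\lambda'(aX+bY)^2\le p\epsilon\lambda\lambda'.$$
For the second, note that $(aX)^2-(bY)^2=2(k-l)\epsilon\ge0$, so $\lambda'\le1/2$. By (7) again,
$$p\epsilon\lambda'^2\ge\tfrac12(bY)^2=lb=l(2k+\epsilon)\ge2l(l+\epsilon\lambda')=2pl\theta'.$$

**Case 3.** Put $\Delta=k-l$ and
$$y=\frac{\sigma}{(X+Y)\sqrt{XY}},\qquad y_0=\frac{aX+bY}{2p\sqrt{XY}}.$$
We have $y>-1$ because Case 2 fails, and $y\le\sqrt{XY}/(X+Y)\le1/2$. Since $\Delta y=(bY-aX)/(2\sqrt{XY})$,
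$$p^2y_0^2-\Delta^2y^2=ab=p^2-\Delta^2.$$
Hence the following are unit vectors in the plane:
$$u=\Big(y_0,-\frac\Delta p\sqrt{1-y^2}\Big),\qquad v=\big(y,\sqrt{1-y^2}\big),\qquad w=\big(y,-\sqrt{1-y^2}\big).$$
Their weighted mean is $\mu=(py_0+ty,0)$. From $(aX+bY)(X+Y)-2p\sigma=2$ we get
$$p(y_0-y)=\frac1{(X+Y)\sqrt{XY}},\qquad py_0+ty=p(y_0-y)+y=\frac{\sqrt{XY}}{X+Y}.$$
So $\mu\cdot(u-v)=\mu\cdot(u-w)=\Gamma$, which is (4).

For (5), let $u,v,w$ be arbitrary again and take
$$\theta=\frac{X(1-a\sigma)}{2p(X+Y)},\qquad\theta'=\frac{Y(1-b\sigma)}{2p(X+Y)}.$$
These are positive by (6) and $a\le b$, and the identities of Step 3 show that they sum to one. Define three further numbers with sum one:
$$c_u=-p\sigma,\qquad c_v=\frac{1+a\sigma}2=\frac{aX(X+Y)}2,\qquad c_w=\frac{1+b\sigma}2=\frac{bY(X+Y)}2.$$
Substitution gives
$$\frac{\theta a}2=\Gamma c_v(1-c_v),\qquad\frac{\theta'b}2=\Gamma c_w(1-c_w),\qquad\theta l+\theta'k=\frac{abXY}{2p}=2\Gamma c_vc_w.\tag{8}$$
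Let $v'=u-v$ and $w'=u-w$, so that $\mu=u-kv'-lw'$. Using $2u\cdot v'=|v'|^2+|u|^2-|v|^2$ and its analogue for $w'$,
$$F=\frac{\theta a}2|v'|^2+\frac{\theta'b}2|w'|^2-(\theta l+\theta'k)\,v'\cdot w'+\frac{|u|^2-\theta-\theta'|w|^2}2.$$
By (8), the first three terms equal
$$\Gamma\big(c_v|v'|^2+c_w|w'|^2-|c_vv'+c_ww'|^2\big)=\Gamma\big(c_u|u|^2+c_v+c_w|w|^2-|c_uu+c_vv+c_ww|^2\big).$$
Therefore
$$\Gamma-F=\Gamma|c_uu+c_vv+c_ww|^2+\big(\Gamma c_u+\tfrac12\big)(1-|u|^2)+\big(\Gamma c_w-\tfrac{\theta'}2\big)(1-|w|^2).$$
Every term is nonnegative, because
$$\Gamma c_u+\frac12=\frac12-\frac{XY-1}{(X+Y)^2}>0,\qquad\Gamma c_w-\frac{\theta'}2=\frac{bY^2(X-Y)}{4p(X+Y)}\ge0.$$

This proves the first claim of the theorem. The second follows because every $Q\neq P$ has a nonempty excess set. ∎

### A.3 Proof of Corollary 1

Assume $\delta>0$. Let $T$ be an excess set and $t=P(T)\le1-\delta$.

**Part (a).** Let $m\le1/8$. If $t\ge1/4$, then $k_T=l_T$, so $D_{cont}\ge\delta\gamma(t)$. If $t<1/4$, the antipodal encoder gives the same bound. For the ball, Theorem 1 gives it directly. Since $\gamma$ is decreasing, $\delta\gamma(t)\ge\delta\gamma(1-\delta)=\phi(\delta)$.

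An atomless $P$ has nonempty sets of every mass $t\in[0,1-\delta]$. By Theorem 1, each value $\delta\gamma(t)$ is attained. These values fill $[\phi(\delta),2\delta]$.

**Part (c).** If $k_T=l_T$, then $\Gamma=\gamma(t)\ge1/4$. Otherwise $k_T\le m$, and it suffices to show $\Gamma\ge a$ when $a>0$.

- In Case 1, this follows from $l^2\ge4a(l-a)$.
- In Case 2, $1-XY\ge2XY$, so $Y^2\le XY\le1/3$. Hence $\Gamma=2ab(1-X^2Y^2)\ge\frac{16}9ab\ge\frac43a$.
- In Case 3, $(X+Y)^2\le1/(ab)$ by Cauchy–Schwarz, and $p\le b$.

If $1/2\le m<1$, let $T$ consist of a largest atom and use $\Gamma(m,0)=0$.

**Part (b).** We may assume $l<k\le0.426$, so $Y\le X\le2.4$. Case 1 is excluded by (6), as $Y(X-Y)\le X^2/4<2$.

In Case 2, $XY\le1/3$, so $X\le1$ or $Y\le1/3$. Either way $1/(ab)=1+X^2+Y^2+X^2Y^2<7$, and $\Gamma\ge16/63>1/4$.

In Case 3 we need $(a+b)(X+Y)^2\le8$. The derivative of the left side in $X$ is $2(X+Y)[a+b-a^2X(X+Y)]$. It is nonnegative for $X\ge Y$, since $a^2X(X+Y)\le2a\le a+b$. So it suffices to take $X=2.4$. With $Y=\frac12+s$ and $s\in[-0.5,1.9]$,
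$$\frac{8-(a+b)(X+Y)^2}{ab}=0.2359-0.788s+s^2(31.86-6.8s-s^2)\ge0.2359-0.788s+15s^2>0.$$
All decimals here are exact.

For the failure when $m<1/2$, let $P$ have masses $m,\frac12-m,\frac14,\frac14$, and let $T$ consist of the first two points. Then $XY=1$, Case 3 applies, and $\Gamma=4m(1-2m)$. This is below $1/4$ for $m>(2+\sqrt2)/8$. Part (c) covers $m\ge1/2$. ∎

### A.4 Proof of Theorem 2

We use that $h_\beta$ is convex, that $h_\beta(\eta y)\ge\eta^2h_\beta(y)$, and that
$$\tfrac12\min\{y^2,\beta y\}\le h_\beta(y)\le\min\{y^2,\beta y\}.$$

**Step 1.** We construct an encoder for the lower bound, assuming $\eta>0$. Put
$$\psi=\min\{\omega,\beta/\eta\},\qquad K=\mathbb E_Q[\psi\omega],\qquad c=\frac m\eta\,\mathbb E_P\psi,\qquad\chi=\psi+c.$$
The function $\psi$ vanishes outside an excess set. Hence $\mathbb E_Q\psi-\mathbb E_P\psi=K$ and $\mathbb E_P\psi^2\le\mathbb E_Q\psi^2\le K$. Since $1+m/\eta\le1/\eta$,
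$$0\le\chi\le\beta/\eta^2,\qquad\|\chi\|_{L^2(P)},\ \|\chi\|_{L^2(Q)}\le\sqrt K/\eta.$$
Let $\lambda=\eta^2/(34\beta)$, $g=1-\lambda\chi$ and $g_0=1-\lambda c$. Then $33/34\le g\le g_0\le1$.

We check that Lemma 1 applies to the measure $\sqrt{1-g^2}\,dP$. If $P(\{z\})=k$, then
$$k^2\psi(z)\le m\,\mathbb E_P\psi=\eta c\le(1-2k)c,$$
which gives $k^2\chi(z)\le(1-k)^2c$. As $1-g^2=\lambda\chi(1+g)$, it follows that
$$k\sqrt{1-g(z)^2}\le(1-k)\sqrt{1-g_0^2}\le\int_{\mathcal X\setminus\{z\}}\sqrt{1-g^2}\,dP.$$
So there is an encoder $\Phi=ge_1+\sqrt{1-g^2}\,\xi$ with $\mu=(\mathbb E_Pg)e_1$.

**Step 2.** We evaluate this encoder. Its gap is $G=\lambda K\,\mathbb E_Pg\ge\frac{33}{34}\lambda K$. Also,
$$0\le1-\Phi(x)\cdot\Phi(x')\le|\Phi(x)-e_1|^2+|\Phi(x')-e_1|^2=2\lambda\big(\chi(x)+\chi(x')\big).$$
Thus $\mathbb E(f_i-\beta)^2\le16\beta^2\lambda^2K/\eta^2$. By (3), with the constant $\beta$ and with $n/(n+1)\ge1/2$,
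$$D_{NCE}\ge\frac{\eta^2K}{34^2}\Big(\frac{33}2-8\Big)=\frac1{136}\mathbb E_Q\min\{\eta^2\omega^2,\beta\eta\omega\}\ge\frac1{136}\mathbb E_Qh_\beta(\eta\omega).\tag{9}$$
This proves the lower bound.

**Step 3.** For the upper bound, fix any encoder. Let $\Sigma_Q$ be the covariance matrix of $\Phi$ under $Q$, and put
$$V=\mathbb E_{x\sim P}\,\Phi(x)^T\Sigma_Q\Phi(x).$$
For $i<j$, the sample $x_j$ is a negative, and $f_i,f_j$ are independent given the anchor. Hence $\mathbb E(f_i-f_j)^2\ge\beta^2V$.

Integrating $\tanh s\ge s/(1+s)$ gives $\log\cosh s\ge s^2/(2+2\beta)$ for $|s|\le\beta$. So (2) implies
$$I\le\frac n{n+1}\beta G-\frac{\beta^2V}{8(1+\beta)}.\tag{10}$$

**Step 4.** We compare $G$ with $V$. Put $\epsilon=1-\delta$ and write $P=\epsilon R+\delta\nu_+$ and $Q=\epsilon R+\delta\nu_-$, where $\epsilon R=P\wedge Q$. If $\delta=1$, let $R$ be any probability measure. Let $\mu_R$ and $\Sigma_R$ be the mean and covariance of $\Phi$ under $R$, and put $\varphi=1-\mu_R\cdot\Phi\in[0,2]$.

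Since $\mu=\epsilon\mu_R+\delta\,\mathbb E_{\nu_+}\Phi$ and $|\mathbb E_P\Phi-\mathbb E_Q\Phi|\le2\delta$,
$$G\le\epsilon(\mathbb E_Q\varphi-\mathbb E_P\varphi)+2\delta^2\le\mathbb E_Q[\omega\,\epsilon\varphi]+2\delta^2.\tag{11}$$

Let $A=\epsilon\,\mathbb E_R\varphi$ and $B=(\epsilon\operatorname{Var}_Q\varphi)^{1/2}$. We have $\mathbb E_P\Phi\Phi^T\succeq\epsilon(\Sigma_R+\mu_R\mu_R^T)$ and $\Sigma_Q\succeq\epsilon\Sigma_R$. Because $\Phi$ has unit norm, $\operatorname{tr}\Sigma_R=1-|\mu_R|^2=\mathbb E_R\varphi$. Using $\operatorname{tr}(\Sigma_R^2)\ge(\operatorname{tr}\Sigma_R)^2/d$, we obtain
$$V\ge\epsilon^2\operatorname{tr}(\Sigma_R^2)+\epsilon\,\mu_R^T\Sigma_Q\mu_R\ge A^2/d+B^2.$$
From $Q\ge\epsilon R$ we get $\operatorname{Var}_Q\varphi\ge\epsilon(\mathbb E_R\varphi-\mathbb E_Q\varphi)^2$. Hence $\mathbb E_Q(\epsilon\varphi-A)^2\le2B^2$. The triangle and Cauchy–Schwarz inequalities now give
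$$\mathbb E_Q(\epsilon\varphi)^2\le(A+\sqrt2B)^2\le(d+2)V.\tag{12}$$

**Step 5.** Let $C=4(1+\beta)(d+2)$ and $s=\beta\epsilon\varphi/C$, a function with values in $[0,\beta]$. Combining (10), (11) and (12),
$$I\le C\,\mathbb E_Q\big[\omega s-\tfrac12s^2\big]+2\beta\delta^2\le CH_\beta+2\beta\delta^2.$$
Finally, $\beta\delta^2\le2(1+\beta)h_\beta(\delta)\le2(1+\beta)H_\beta$, where the last step is Jensen's inequality. So $I\le4(1+\beta)(d+3)H_\beta$. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

**Step 1.** The lower bound in Theorem 3 follows from (9) and Jensen's inequality. The upper bounds follow from (2) and $0\le D_{cont}\le2\delta$.

**Step 2.** We construct the extremal pairs. Let $P$ have mass $m$ at a point $z$ and no other atom. Put $Z=\{z\}$ if $m\ge1/4$, and otherwise let $Z$ be any set with $P(Z)=1/4$. Define
$$Q=P+\delta\big(P(\cdot\mid Z)-P(\cdot\mid Z^c)\big).$$
The measures $P$ and $Q$ have the same conditional laws on $Z$ and on $Z^c$. Both give $Z$ a mass in $[1/4,3/4]$, so exactly one of $x_i,x_j$ lies in $Z$ with probability at least $3/8$.

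For any encoder, let $v$ and $w$ be its conditional means on $Z$ and $Z^c$. Put $s(x)=\beta\,\Phi(x)\cdot(w-v)$, so that $\beta G=\delta\,\mathbb E_Ps$. By (2) and the convexity of $\log\cosh$,
$$I\le(\beta G)_+-\tfrac38\,\mathbb E_P\log\cosh(s/2).$$
On $[-1,1]$, the convex conjugate of $\log\cosh$ is $\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)\le y^2$. Therefore
$$\alpha|s|-\kappa\log\cosh(s/2)\le4\alpha^2/\kappa\qquad\text{whenever }0\le2\alpha\le\kappa.\tag{13}$$

If $m<1/4$, then $\eta>1/2$. Applying (13) with $\alpha=\delta$ and $\kappa=3/8$ gives $I\le\frac{32}3\delta^2\le\frac{128}3\eta^2\delta^2$. Also $I\le2\beta\delta\le4\beta\eta\delta$.

If $m\ge1/4$, then $\eta\le1/2$, $|v|=1$, and
$$\beta G=\beta\delta\big[(1-m)|w|^2-m-\eta\,v\cdot w\big]\le\beta\eta\delta(1-v\cdot w)=\eta\delta\,|s(z)|.$$
In particular $I\le2\beta\eta\delta$. Keep only the anchor $z$ in the penalty, and apply (13) with $\alpha=\eta\delta$ and $\kappa=3/32$. This is allowed because $2\eta\delta\le1/11<3/32$, and it gives $I\le\frac{128}3\eta^2\delta^2$.

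In both cases $I\le\frac{128}3\min\{\eta^2\delta^2,\beta\eta\delta\}\le86\,h_\beta(\eta\delta)$. This proves Theorem 3.

**Step 3.** For Corollary 2, let $\delta_j$ be the TV divergence and $G_j$ the gap of $\Phi_j$ in round $j$. By Theorem 3 and (2),
$$\tfrac1{136}h_\beta(\eta\delta_j)\le I(\Phi_j)+\varepsilon\le\tfrac n{n+1}\beta G_j+\varepsilon.$$
Averaging and convexity give $h_\beta(\eta\bar\delta)\le\zeta$, where $\bar\delta$ is the mean of the $\delta_j$. If $\eta\bar\delta\le\beta$, then $\eta\bar\delta\le\sqrt{2\zeta}$. Otherwise $\beta\le\sqrt{2\zeta}$ and $\eta\bar\delta\le\zeta/\beta+\beta/2$. Either way the claim follows. ∎

### A.6 The Dimension Factor

Consider the second example of Section 4. Put $\lambda=(d-1)\delta/(32\beta)$. Take $\delta$ small enough that $\delta\le\beta$, $2\delta\le1/(d-1)$, $\lambda\le3/4$ and $\beta\lambda\le1$.

Set $\Phi=e_1$ on $S$. Split $S^c$ into $2(d-1)$ cells of equal mass, and map them to the vectors $\sqrt{1-\lambda}\,e_1\pm\sqrt\lambda\,e_j$ for $2\le j\le d$. Then
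$$G\ge\delta\sqrt{1-\lambda}\,\big(1-\sqrt{1-\lambda}\big)\ge\delta\lambda/4.$$
With $c=\beta(1-\lambda)$ we have $|f_i-c|\le\beta\lambda\le1$. Moreover $f_i=c$ except on an event of probability at most $2\delta+1/(d-1)\le2/(d-1)$. The last part of Lemma 2 gives
$$D_{NCE}\ge\frac{\beta\lambda\delta}8-\frac{2\beta^2\lambda^2}{d-1}=\frac{(d-1)\delta^2}{512}=\frac{d-1}{256}\,H_\beta .$$
This is the bound stated in Section 4. ∎
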